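\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\done}{~~$\blacksquare$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Experimental Design for an Incidence Outcome\\ When the Risk Ordering Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise matching is minimax for a two-arm experiment with a binary outcome if the subjects can be sorted by risk. With several covariates they cannot be. Suppose that risk is an unknown monotone function of an unknown linear combination of $s$ of the $d$ covariates. We find the order of the minimax excess mean squared error, over all designs and for the least favorable covariates, jointly in $d$ and the sample size $N$. In units of $4/N^2$, it equals $1$ if $s=1$ and $d\le2$, has order $d\log(eN/d)$ if $s=1$ and $3\le d\le N$, and has order $\min\{N,dN^{1-1/s}\}$ if $s\ge2$. One design attains the last two rates for all $s$ at once, and in large samples its error is at most $1+\epsilon$ times that of complete randomization under every response. The best matching or block design has rate $N^{1-1/d}$ whatever $s$ is. We also find the minimax rate for sequential trials with uniform covariates. The lower bound for $s=1$ determines the root-mean-squared discrepancy of $d$ permutations.
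\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how to randomize a two-arm trial with an incidence (binary) outcome when several covariates are measured and it is not known how they combine into risk. There are $N=2n$ subjects, each with a covariate vector $x_i\in\R^d$. A \emph{design} is a random vector $W\in\{-1,+1\}^N$ that sends $n$ subjects to each arm, and the risk difference is estimated by the difference in means.

\citet{KKA} showed that the design affects the mean squared error (MSE) only through a quadratic form in the subjects' risks. If the subjects can be sorted by risk, then pairwise matching \citep[PM,][]{Greevy} of neighbors minimizes the worst case of this form among all designs. Under a monotone link, sorting is possible when $d=1$. For $d>1$ it requires the unknown regression coefficients. Those authors suggest Mahalanobis matching in that case. They ask for a theory of $d>1$, for guidance on when to fall back on the balanced complete randomization design (BCRD), and for a study of sequential allocation.

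Other optimality theory for designs relies on oracle information \citep{Bai} or on smoothness in the covariates \citep{Kallus,AKK}. The closest work is \citet{Cyt}, who takes independent covariate vectors with a density bounded above and below. He obtains minimax rates for H\"older and Sobolev responses in fixed dimension and shows that matching is uniformly efficient only if $d=o(\log N)$. He also kernelizes the Gram--Schmidt walk design of \citet{Harshaw} to handle $d=o(N)$ covariates in additive models and $d=o(\sqrt N)$ in bivariate models, up to logarithmic factors. In our non-sequential results the covariates are arbitrary, the response need not be continuous, and the upper and lower bounds agree jointly in $N$ and $d$ with no logarithmic gap.

The problem reduces to balancing threshold sets in mean square, so discrepancy theory supplies some cases. For fixed $d=s\ge2$, our rate is the square of the half-space discrepancy \citep{Alexander,Matousek}, and the matchings that attain it are those of \citet{CW}. For $s=1$ the sets are the prefixes of $d$ permutations. Two permutations can be balanced together \citep{Spencer} and three cannot \citep{NNN}. For the mean square over prefixes, \citet{Franks} records an upper bound of order $d\log N$ that follows from \citet{SST}, and proves a lower bound of order $\log N$ with six permutations. Hadamard matrices give a lower bound of order $d$. We show that these two obstructions multiply, and that they do so from $d=3$ onward.

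Sequential balancing of thresholds has been studied by \citet{Dwivedi}, \citet{BJSS} and \citet{ALS}, who control the largest imbalance. For the variance at the end of the trial, the theorem of \citet{KRR} applied to dyadic intervals gives order $d\log^2N$. We show that the optimal order is $d\log(eN/d)$.

Section~\ref{sec:model} gives the model and the designs, Section~\ref{sec:results} states the results, Section~\ref{sec:example} works out an example and Section~\ref{sec:discussion} concludes. The proofs are in the Supplementary Material.

\section{The Model and the Designs}\label{sec:model}

Given the assignment, the responses $Y_i$ are independent Bernoulli variables with mean $p_{T,i}$ if $W_i=+1$ and $p_{C,i}$ if $W_i=-1$. The covariates $X=(x_1,\dots,x_N)$ are fixed. A design may have any distribution that satisfies (A1) $W^\top\one=0$ and (A2) $\E W=0$; we do not require it to be uniform on its support. Let $\Sigma:=\E WW^\top$ and $v:=p_T+p_C$. \citet{KKA} show that $\hat\tau:=W^\top Y/n$ is unbiased for the average of $p_{T,i}-p_{C,i}$, and that
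\begin{equation}\label{eq:mse}
\mathrm{MSE}[\hat\tau]=\frac{1}{4n^2}\Big(v^\top\Sigma v+2p_T^\top(\one-p_T)+2p_C^\top(\one-p_C)\Big).
\end{equation}
We call $v^\top\Sigma v/(4n^2)$ the \emph{excess MSE}. It is the quantity bounded in their minimax proof. The remaining terms are Bernoulli noise, which is the same for all designs.

For $1\le s\le d$, the \emph{$s$-index model} consists of all probabilities of the form
\begin{equation}\label{eq:model}
p_{T,i}=\phi_T(\beta_T^\top x_i),\qquad p_{C,i}=\phi_C(\beta_C^\top x_i),
\end{equation}
where $\phi_T,\phi_C:\R\to[0,1]$ are nondecreasing and $\beta_T,\beta_C\in\R^d$ each have at most $s$ nonzero entries. The case $s=d$ contains all logistic, probit and complementary log-log regressions. The case $s=1$ describes an experimenter who has $d$ candidate risk scores and does not know which one orders the subjects correctly.

Let $R_s(W,X)$ be the supremum of $v^\top\Sigma v/4$ over this model, so that the worst excess MSE is $R_s(W,X)/n^2$. Let $\cH_s$ be the family of \emph{threshold sets} $\{i:\beta^\top x_i>t\}$, where $t\in\R$ and $\beta$ has at most $s$ nonzero entries. Write $W(H):=\sum_{i\in H}W_i$. Section~\ref{app:reduction} shows that
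\begin{equation}\label{eq:reduction}
R_s(W,X)=\max_{H\in\cH_s}\E\,W(H)^2 .
\end{equation}
Our object of study is
\[
R_s^*(N,d):=\max_X\ \min_W\ R_s(W,X),
\]
where the design may depend on $X$. Under BCRD, $\Sigma=\frac{N}{N-1}(I-\one\one^\top/N)$ and so $R_s\le n^2/(2n-1)$. The excess MSE is negligible on the usual scale $1/N$ exactly when $R_s=o(N)$.

We consider three kinds of design.

A \emph{block design} partitions the subjects into blocks of even size, using the covariates and possibly external randomness, and runs BCRD independently in each block. This includes PM under any distance.

The \emph{two-list design} is for $d=2$. Sort the subjects by each covariate, breaking ties arbitrarily, and in each list pair positions $1$ and $2$, positions $3$ and $4$, and so on. The two matchings together form cycles of even length. Assign the arms alternately around each cycle, with one fair coin per cycle. This is the classical coloring of two permutations \citep{Spencer}.

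The \emph{threshold walk} starts at the fractional assignment $0\in[-1,1]^N$ and takes random steps, each of which fixes the arm of at least one more subject. It keeps a small list of threshold sets exactly balanced, chosen so that every other threshold set is close to one of them. The list is rebuilt each time half of the remaining subjects have been fixed. Section~\ref{app:walk} gives the full definition.

\section{Theoretical Results}\label{sec:results}

Throughout, $c$ and $C$ are positive absolute constants, and $c_s$ and $C_s$ are positive constants depending only on $s$. With $k:=\min\{d,N\}$, put
\[
\rho_1(N,d):=k\log\frac{eN}{k},\qquad \rho_s(N,d):=\min\{N,\ dN^{1-1/s}\}\quad(s\ge2).
\]
Our main result is proved in Sections~\ref{app:tree}--\ref{app:walk}.

\begin{theorem}[The minimax rate over all designs]\label{thm:main}
Let $N$ be even and $1\le s\le d$. If $s=1$ and $d\le2$, then $R_s^*(N,d)=1$; this is attained by PM for $d=1$ and by the two-list design for $d=2$. In all other cases,
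\[
c_s\,\rho_s(N,d)\ \le\ R^*_s(N,d)\ \le\ C\rho_s(N,d).
\]
\end{theorem}

A second candidate score therefore costs nothing, and a third makes $R_1^*$ grow like $\log N$. For fixed $s$, the excess MSE can be made negligible for all covariates and all $s$-index responses if and only if $d=o(N^{1/s})$.

The upper bound does not require knowledge of $s$, and little is lost if the model is false.

\begin{theorem}[One design adapts to $s$ and is almost as safe as BCRD]\label{thm:walk}
For every $X$ and $\epsilon\in(0,1]$, the threshold walk with parameter $\epsilon$ satisfies
\[
R_s(W,X)\le C\epsilon^{-1}\rho_s(N,d)\qquad\text{for all } s=1,\dots,d.
\]
If $n\ge1152/\epsilon^3$, it also satisfies $\Sigma\preceq(1+\epsilon)(I-\one\one^\top/N)$. In that case its MSE is at most $1+\epsilon$ times that of BCRD for all $p_T,p_C\in[0,1]^N$.
\end{theorem}

In Section~\ref{app:block} we compare these rates with the best that matching and blocking can do. The upper bound below is essentially that of \citet{CW}.

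\begin{theorem}[Matching and blocking do not benefit from small $s$]\label{thm:block}
For every even $N$ and $1\le s\le d$,
\[
\frac{N^{1-1/d}}{16e}\ \le\ \max_X\ \min_{W\text{ a block design}}R_s(W,X)\ \le\ 4e^2N^{1-1/d}.
\]
The upper bound is attained by PM with a suitable random pairing.
\end{theorem}

For fixed $d$, it follows that some PM design has the minimax rate if and only if $s=d$. With $s=1$, block designs can accommodate $o(\log N)$ candidate scores and the threshold walk can accommodate $o(N)$.

\begin{remark}[The root-mean-squared discrepancy of permutations]\label{rem:perm}
Given $d$ permutations of $N$ objects, average $w(P)^2$ over their $dN$ prefixes $P$ and minimize over $w\in\{-1,+1\}^N$. For $3\le d\le N$, the largest possible value lies between $c\,d\log(eN/d)$ and $C\,d\log(eN/d)$. The lower bound is proved in Section~\ref{app:tree} and the upper bound follows from Theorem~\ref{thm:walk}.
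\end{remark}

Finally, suppose that $x_1,\dots,x_N$ are independent and uniform on $[0,1]^d$ and arrive one at a time, with $N$ known. A \emph{sequential design} chooses $W_i$ from $x_1,\dots,x_i$ and external randomness, and satisfies (A1) and (A2) given $X$. Let $\bar R_s(W)$ be the supremum, over fixed links and coefficients in Equation~\ref{eq:model}, of the expectation of $v^\top\Sigma v/4$ over $X$. Sections~\ref{app:seqlower} and \ref{app:sequpper} prove the following.

\begin{theorem}[The minimax rate for sequential trials]\label{thm:seq}
For every even $N$ and $1\le s\le d$, including $d\le 2$,
\[
c_s\,\rho_s(N,d)\ \le\ \inf_{W\text{ sequential}}\bar R_s(W)\ \le\ C_s\,\rho_s(N,d).
\]
\end{theorem}

With one covariate, allocating sequentially thus raises the minimax value from $1$ to order $\log N$. For $s=1$ the theorem covers independent covariates with any known continuous marginals, since the model is invariant under increasing transformations of each covariate.

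\section{A Worked Example}\label{sec:example}

The pairing in Theorem~\ref{thm:block} cannot be replaced by Mahalanobis matching. Let $d=2$ and $n\ge3$. Put two subjects at $(0,1)$, two at $(0,-1)$, and one at each point $(j,\pm\eta)$ for $j=1,\dots,n-2$. As $\eta\downarrow0$, the configuration tends to $n$ distinct doubled points with a nonsingular sample covariance matrix. For small $\eta>0$, the optimal Mahalanobis matching therefore pairs the duplicates and pairs $(j,\eta)$ with $(j,-\eta)$.

Let $p_{T,i}=p_{C,i}=1$ when the second covariate is positive and $p_{T,i}=p_{C,i}=0$ otherwise. This is a limit of logistic models with $s=1$, and it splits $n-2$ of the pairs. Equation~\ref{eq:mse} gives
\[
\mathrm{MSE}_{\text{Mahalanobis}}=\frac{n-2}{n^2},\qquad \mathrm{MSE}_{\text{BCRD}}=\frac1{2n-1},\qquad \mathrm{MSE}_{\text{two-list}}\le\frac1{n^2}.
\]
For large $n$, Mahalanobis matching has almost twice the MSE of BCRD, although the matched subjects are arbitrarily close.

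\section{Discussion}\label{sec:discussion}

The minimax property of PM extends to $d>1$ as a statement about rates, provided that the pairs are chosen to straddle few thresholds and that all $d$ covariates may enter the index. If fewer covariates matter, every block design loses a power of $N$ in fixed dimension. The results also say when to fall back on BCRD. If $d\ge N^{1/s}$, there are covariates for which no design improves on its worst excess MSE by more than a factor depending on $s$. If $d=o(N^{1/s})$, the threshold walk makes the excess negligible, at a cost of at most a factor $1+\epsilon$ should the model be false.

By convexity, the upper bounds extend to mixtures of $s$-index responses. The rate $\rho_1$ therefore also holds for additive models $\sum_jf_j(x_{ij})$ with monotone components whose ranges have total length at most one.

The results have limits. Apart from the case $s=1$, $d\le2$, they give rates and not sharp constants, and we have not run simulations. The lower bound in Theorem~\ref{thm:main} is for the least favorable covariates, and a particular $X$ may allow more. All the lower bounds use steep links, so a known bound on the slope could improve the rates. The sharp dependence on $s$ is left open, as is the sequential problem with dependent covariates.

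\pagebreak
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Proofs}

We use three published results.
\begin{itemize}
\item[(F1)] \citep{Haussler} Let $\mu$ be a probability measure on a finite set, $r\ge1$ and $0<\eta\le1$. Consider a family of subsets with VC dimension at most $r$, in which $\mu(A\triangle B)\ge\eta$ for all distinct members $A,B$. It has at most $e(r+1)(2e/\eta)^r$ members.
\item[(F2)] \citep{WD} If $g$ is a fixed real function and $f$ ranges over an $r$-dimensional space of real functions, the sets $\{g+f>0\}$ have VC dimension at most $r$.
\item[(F3)] \citep{KRR} There is a randomized rule that receives vectors $f_1,\dots,f_N$ of Euclidean norm at most one and gives each a sign $W_i$ on arrival, such that $\E\langle a,\sum_iW_if_i\rangle^2\le C\|a\|^2$ for every fixed sequence and every fixed vector $a$.
\end{itemize}
For $b$ a power of two, $M$ denotes the $b\times b$ Sylvester--Hadamard matrix. Its entries are $\pm1$, its first column is $\one$, and $M^\top M=bI$. We also use the elementary bound
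\begin{equation}\label{eq:dyadic}
\sum_{\ell\ge0}\min\{N2^{-\ell},d\}\le k\log_2(N/k)+3k\le3\rho_1(N,d).
\end{equation}

\subsection{The Reduction to Threshold Sets}\label{app:reduction}

We have $\phi(\beta^\top x_i)=\int_0^1 1\{\phi(\beta^\top x_i)>u\}\,du$, and each set $\{i:\phi(\beta^\top x_i)>u\}$ lies in $\cH_s$. So $v/2$ is a convex combination of indicator vectors $\one_H$ with $H\in\cH_s$. Convexity gives $v^\top\Sigma v/4\le\max_H\E W(H)^2$. A step link gives $p_T=p_C=\one_H$, which attains the bound and proves Equation~\ref{eq:reduction}. In the same way, $\bar R_s(W)$ is the supremum of $\E\big(\sum_iW_i1\{\beta^\top x_i>t\}\big)^2$ over fixed $t$ and fixed $\beta$ with at most $s$ nonzero entries.\done

\subsection{The Lower Bound for $s=1$ and the Case $d\le2$}\label{app:tree}

If the first covariate has distinct values, some singleton is a threshold set. Hence $R_s^*\ge1$ always. For $s=1$ and $d\le2$, each threshold set is an initial or final segment of a sorted list, so it splits at most one of that list's pairs. PM and the two-list design give opposite arms to the members of each such pair. Thus $|W(H)|\le1$ and $R_1^*=1$.

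Now let $d\ge3$. The bound $R_1^*\ge1$ suffices when $N=2$, so assume $k=\min\{d,N\}\ge3$. Let $b$ be the largest power of two with $3b\le k$. Let $h\ge1$ be the largest integer with $b(2^{h+1}-1)\le N$. Then
\begin{equation}\label{eq:params}
b>k/6,\qquad b2^h>N/4,\qquad 3h\ge h+2>\log_2(3N/k)\ge\log(eN/k).
\end{equation}
Take a complete binary tree whose leaves have depth $h$, and place $b$ subjects, labeled $1,\dots,b$, at every node. For an internal node $u$ and $r\in\{1,\dots,b\}$, let $A_{u,r}$ be the set of subjects at $u$ whose label $a$ has $M_{ra}=1$. Let $B_{u,r}$ be the set of the other subjects at $u$.

For each $r$ we define three orders recursively. At a leaf, all three list the subjects by label. At an internal node $u$, let $L$ and $L'$ be the lists of its left and right subtrees under the same order. The three orders list the subtree of $u$ as
\[
(A_{u,r},\,L,\,L',\,B_{u,r}),\qquad (L,\,A_{u,r},\,L',\,B_{u,r}),\qquad (L,\,L',\,A_{u,r},\,B_{u,r}).
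\]
For $b=1$ these are the preorder, inorder and postorder traversals. Subjects not placed in the tree come last in every order. The first $3b$ covariates are the ranks in these $3b$ orders, and the others copy the first. Every prefix of every order is then in $\cH_1$.

Fix any $w\in\{-1,+1\}^N$. For a subject $z$ at a leaf, let $P_{r,1}(z),P_{r,2}(z),P_{r,3}(z)$ be the prefixes that end at $z$ in the three orders. Let $u_1,\dots,u_h$ be the internal nodes on the path from the root to $z$. Put $\sigma_\ell=+1$ if the path turns left at $u_\ell$ and $\sigma_\ell=-1$ if it turns right. A member of $A_{u_\ell,r}$ lies only in the first prefix if $\sigma_\ell=+1$, and only in the first two if $\sigma_\ell=-1$. Every other subject lies in all three prefixes or in none. Therefore
\begin{equation}\label{eq:second}
w(P_{r,1}(z))-2w(P_{r,2}(z))+w(P_{r,3}(z))=\sum_{\ell=1}^h\sigma_\ell\,w(A_{u_\ell,r}).
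\end{equation}
Signed path sums of this kind appear in \citet{Kunisky}, and \citet{Franks} also uses a martingale along a random path.

Let $z$ be uniform among the subjects at leaves. The $\sigma_\ell$ are independent fair signs, and $u_\ell$ is determined by $\sigma_1,\dots,\sigma_{\ell-1}$. So the terms on the right of Equation~\ref{eq:second} are orthogonal, and the mean square of their sum is $\sum_\ell\E_z\,w(A_{u_\ell,r})^2$.

Next we average over $r$. Let $y\in\{-1,+1\}^b$ be the restriction of $w$ to an internal node $u$, and let $S:=\sum_ay_a$. Then $w(A_{u,r})=(S+(My)_r)/2$. Since $\one^\top My=by_1$ and $\|My\|^2=b^2$,
\[
\frac1b\sum_{r=1}^bw(A_{u,r})^2=\frac{S^2+2Sy_1+b}{4}=\frac{(S+y_1)^2+b-1}{4}\ge\frac b4 .
\]
The last step holds because $S+y_1$ is odd when $b$ is even and is $\pm2$ when $b=1$.

The left side of Equation~\ref{eq:second} thus has mean square at least $hb/4$ over $(r,z)$. Because $(a_1-2a_2+a_3)^2\le6(a_1^2+a_2^2+a_3^2)$, the average of $w(P_{r,j}(z))^2$ over $(r,j,z)$ is at least $hb/72$. By Equation~\ref{eq:params}, this is at least $\rho_1(N,d)/1296$. The bound holds for every $w$, so $R_1(W,X)\ge\rho_1(N,d)/1296$ for every design.

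If $d\le N$, we have averaged over $3b\cdot b2^h>dN/8$ of the $dN$ prefixes. This gives the lower bound in Remark~\ref{rem:perm}.\done

\subsection{The Lower Bound for $s\ge2$}\label{app:fourier}

We begin with a form of the Fourier method of discrepancy theory \citep{BC}.

\begin{lemma}\label{lem:fourier}
Let $z_1,\dots,z_N\in[0,1]^s$, $q>0$, and $w\in\R^N$ with $w^\top\one=0$. Put $\hat w(\xi):=\sum_iw_ie^{\im\xi^\top z_i}$ and $F_\xi(t):=\sum_iw_i1\{\xi^\top z_i>t\}$. If $\xi$ is uniform on $[-q,q]^s$ and $t$ is independent and uniform on $[-sq,sq]$, then
\[
\E F_\xi(t)^2\ge\frac{\E|\hat w(\xi)|^2}{2\pi s(s+1)q}.
\]
\end{lemma}

\noindent\emph{Proof.} The function $F_\xi$ vanishes outside $[-sq,sq]$, and $\int F_\xi(t)e^{\im rt}dt=\hat w(r\xi)/(\im r)$. By Plancherel's identity, $\int F_\xi^2\ge\pi^{-1}\int_1^\infty|\hat w(r\xi)|^2r^{-2}dr$. For $r\ge1$, the cube $[-rq,rq]^s$ contains $[-q,q]^s$, so $\E|\hat w(r\xi)|^2\ge r^{-s}\E|\hat w(\xi)|^2$. Integrate over $r$ and divide by $2sq$.\done

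\medskip
Let $m:=\lfloor N^{1/s}\rfloor$, let $b$ be the largest power of two not exceeding $\min\{d/s,m\}$, and let $g:=\lfloor m/b\rfloor$. Index $(bg)^s\le N$ of the subjects by the tuples $((u_1,a_1),\dots,(u_s,a_s))$ with $1\le u_l\le g$ and $1\le a_l\le b$. Index $sb\le d$ of the covariates by the pairs $(l,r)$ with $1\le l\le s$ and $1\le r\le b$. Covariate $(l,r)$ of an indexed subject is
\[
\big(2u_l-1\{M_{r,a_l}=1\}\big)/(2g)\ \in(0,1].
\]
All other entries of $X$ are zero.

Fix an assignment $w$ with $w^\top\one=0$. Draw $r_1,\dots,r_s$ independently and uniformly, and let $z_i$ consist of the covariates $(1,r_1),\dots,(s,r_s)$ of subject $i$. Take $q=2\pi g$. Since $2gz_i$ is an integer vector,
\[
\E_\xi|\hat w(\xi)|^2=\sum_z\Big(\sum_{i:z_i=z}w_i\Big)^2 .
\]
Discard the term $z=0$, which contains exactly the subjects that are not indexed. Two distinct columns of $M$ agree in half of the rows. Hence the average of the remaining sum over $r_1,\dots,r_s$ is the quadratic form of $K^{\otimes s}$ on the indexed entries of $w$, where
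\[
K=I_g\otimes\tfrac12(I_b+\one\one^\top)\succeq\tfrac12I.
\]
This average is at least $(bg/2)^s$. All the sets in Lemma~\ref{lem:fourier} belong to $\cH_s$, so every design has
\[
R_s(W,X)\ge\frac{(bg/2)^s}{4\pi^2s(s+1)g}.
\]
Finally, $bg\ge m/2\ge N^{1/s}/4$ and $1/g\ge b/m\ge\min\{1,dN^{-1/s}\}/(2s)$. Thus $R_s(W,X)\ge c_s\rho_s(N,d)$.\done

\subsection{The Threshold Walk Attains the Minimax Rate}\label{app:walk}

We prove Theorem~\ref{thm:walk}. Taking $\epsilon=1$ then completes Theorem~\ref{thm:main}. Rebuilding the constraints in phases goes back to \citet{Bohus}. The covariance condition in the next lemma is that of \citet{BG} and \citet{Bansal}, and the move to the boundary is that of the cube method \citep{DT}.

\begin{lemma}\label{lem:step}
Let $y\in(-1,1)^m$ and $\gamma>1$, and let $V\subseteq\R^m$ be a subspace of dimension at least $m/\gamma$. There is a finitely supported random vector $\Delta\in V$ with mean zero such that $y+\Delta$ lies on the boundary of $[-1,1]^m$ and
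\[
\E(u^\top\Delta)^2\le\gamma\sum_iu_i^2\,\E\Delta_i^2\qquad\text{for all }u\in\R^m.
\]
\end{lemma}

\noindent\emph{Proof.} Let $U$ range over the positive semidefinite matrices of trace one with column space in $V$, and $G$ over all positive semidefinite matrices of trace one. By the minimax theorem,
\[
\max_U\lambda_{\min}(\gamma\diag U-U)=\min_G\ \max_{a\in V,\,\|a\|=1}a^\top(\gamma\diag G-G)a .
\]
If $G$ is positive definite, its correlation matrix has trace $m$ and so has fewer than $m/\gamma$ eigenvalues above $\gamma$. Then $\gamma\diag G-G$ has fewer than $\dim V$ negative eigenvalues, and the inner maximum is nonnegative. By continuity this holds for all $G$. So some $U$ satisfies $U\preceq\gamma\diag U$.

Write $U=\sum_l\lambda_le_le_l^\top$ with $\lambda_l>0$ and unit vectors $e_l\in V$. Let $a_l,b_l>0$ be the largest numbers for which $y+a_le_l$ and $y-b_le_l$ lie in the cube. Choose $l$ with probability proportional to $\lambda_l/(a_lb_l)$. Set $\Delta=a_le_l$ with probability $b_l/(a_l+b_l)$, and $\Delta=-b_le_l$ otherwise. Given $l$, the mean is zero and the second moment is $a_lb_le_le_l^\top$. Hence $\E\Delta\Delta^\top$ is a positive multiple of $U$.\done

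\begin{lemma}\label{lem:net}
Let $0<\delta\le1$ and let $A$ be a set of $m$ subjects. There is a list of at most $\delta m$ subsets of $A$ with the following properties. It contains $A$ if $m\ge2/\delta$. For every $s$ and every $H\in\cH_s$, the set $H\cap A$ differs from a listed set, or from $\emptyset$, in at most
\[
E_s(m):=\min\{m,\ 32e^2\delta^{-1}d\,m^{1-1/s}\}
\]
subjects.
\end{lemma}

\noindent\emph{Proof.} Consider a threshold set that uses only covariates $j_1<\dots<j_s$. Since there are finitely many subjects, we may perturb and rescale its coefficients so that the coefficient of $j_1$ is $\pm1$. By (F2), $\cH_s$ is therefore a union of $2\binom ds$ families of VC dimension at most $s$.

Put $\eta_s:=32e^2d(\delta m)^{-1/s}$. If $\eta_s\ge1$, then $E_s(m)=m$ and no sets are needed for this $s$. Otherwise, list a maximal collection of sets $H\cap A$, $H\in\cH_s$, that pairwise differ in at least $\eta_sm$ subjects. By maximality, every $H\cap A$ is within $\eta_sm\le E_s(m)$ of a listed set. By (F1), the collection has size at most
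\[
2\binom ds e(s+1)(2e/\eta_s)^s\le(8e^2d/\eta_s)^s=\delta m4^{-s}.
\]
These sizes sum to at most $\delta m/3$, which leaves room for $A$ when $m\ge2/\delta$.\done

\medskip\noindent\emph{The design.} Put $\delta:=\epsilon/8$ and $\gamma:=1/(1-2\delta)\le1+\epsilon/3$. Start at $y=0$, and call subject $i$ \emph{free} while $|y_i|<1$.
\begin{enumerate}
\item At the start of a phase, let $A$ be the set of free subjects, let $m=|A|$, and form the list of Lemma~\ref{lem:net}.
\item While the number $m'$ of free subjects exceeds $m/2$, let $V$ be the space of vectors supported on them that sum to zero on each listed set. Its dimension is at least $m'-\delta m\ge m'/\gamma$. Replace $y$ by $y+\Delta$, with $\Delta$ from Lemma~\ref{lem:step}.
\item Repeat the phases until no subject is free. Call the result $W'$ and let $D:=\one^\top W'$.
\item Move $|D|/2$ uniformly chosen subjects from the larger arm to the smaller, giving $W''$. Multiply $W''$ by an independent fair sign to get $W$.
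\end{enumerate}
There are at most $N$ moves in step 2, each requiring one semidefinite feasibility problem. Step 4 ensures (A1) and (A2).

\medskip\noindent\emph{Analysis of $W'$.} The process $y$ is a martingale in $[-1,1]^N$. From any stopping time onward, the squared increments of a coordinate therefore have conditional expected sum at most one. Let $u$ be a vector known at a stopping time $t_1$, and let $t_2\ge t_1$ be another stopping time. Orthogonality of the increments and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:mart}
\E\big[\big(u^\top(y(t_2)-y(t_1))\big)^2\ \big|\ \text{history at }t_1\big]\le\gamma\|u\|^2 .
\end{equation}
We use this three times. First, $\E(u^\top W')^2\le\gamma\|u\|^2$ for every fixed $u$.

Second, $\one^\top y$ remains zero until a phase starts with $|A|<2/\delta$. Taking $u=\one_A$ at that time gives $\E D^2\le2\gamma/\delta\le4/\delta$.

Third, fix $H\in\cH_s$ and a phase, and let $H'$ be the approximation to $H\cap A$ from Lemma~\ref{lem:net}. During the phase $y(H')$ is constant, so $y(H)$ has the same increments as $u^\top y$ for $u=\one_{H\cap A}-\one_{H'}$. Here $\|u\|^2\le E_s(m)$. Phase $\ell=0,1,\dots$ starts with $m\le N2^{-\ell}$, and different phases contribute orthogonal increments. Hence
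\[
\E W'(H)^2\le\gamma\sum_{\ell\ge0}E_s(N2^{-\ell})\le C\delta^{-1}\rho_s(N,d).
\]
For $s=1$ the last step is Equation~\ref{eq:dyadic}. For $s\ge2$, both expressions in the definition of $E_s$ give geometric series with ratio at most $2^{-1/2}$.

\medskip\noindent\emph{The final correction.} Let $F$ be the set moved in step 4. By Cauchy--Schwarz, $(u^\top(W''-W'))^2\le4|F|\sum_{i\in F}u_i^2$. Given $W'$, each subject is in $F$ with probability at most $|F|/n$. Thus
\[
\E\big(u^\top(W''-W')\big)^2\le\E D^2\,\|u\|^2/n\le4\|u\|^2/(\delta n).
\]
For $u=\one_H$ this is at most $8/\delta$. Since $\rho_s\ge1$, the first claim of Theorem~\ref{thm:walk} follows. If $n\ge1152/\epsilon^3$, then $2/\sqrt{\delta n}\le\epsilon/6$. Also $\sqrt\gamma\le1+\epsilon/6$, so
\[
u^\top\Sigma u\le(1+\epsilon/3)^2\|u\|^2\le(1+\epsilon)\|u\|^2 .
\]
As $\Sigma\one=0$, we get $\Sigma\preceq(1+\epsilon)(I-\one\one^\top/N)$. Equation~\ref{eq:mse} then gives the comparison with BCRD.\done

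\subsection{The Rate of Matching and Blocking}\label{app:block}

BCRD in a block has the same law as pairing the block uniformly at random and tossing a coin for each pair. Every block design is therefore PM with a random pairing, and $\E W(H)^2$ is the expected number of pairs split by $H$.

For the lower bound, take $H=\{i:x_{ij}>t\}$ with $j$ uniform on $\{1,\dots,d\}$ and $t$ uniform on $[0,1]$. For covariates in $[0,1]^d$, this set splits $i$ and $i'$ with probability $\|x_i-x_{i'}\|_1/d$. So every block design has $R_s(W,X)\ge\frac1{2d}\sum_i\nu_i$, where $\nu_i$ is the $\ell_1$ distance from $x_i$ to its nearest neighbor. Draw the $x_i$ independently and uniformly, and put $r=d(2N)^{-1/d}/(2e)$. Then
\[
\mathbb P(\nu_i\le r)\le N(2r)^d/d!\le N(2er/d)^d=1/2 .
\]
The mean of $\frac1{2d}\sum_i\nu_i$ is thus at least $Nr/(4d)\ge N^{1-1/d}/(16e)$, and some $X$ attains at least the mean.

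For the upper bound, sorted PM handles $d=1$, so let $d\ge2$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\cH_d$, one pairing with at most $4e^2N^{1-1/d}$ split pairs on average. Identify subject $i$ with the set $\{H\in\cH_d:i\in H\}$. These sets have VC dimension at most $d$, because $d+1$ half-spaces in $\R^d$ cannot produce all $2^{d+1}$ membership patterns. By (F1), any $m\ge2$ subjects include two that are split with probability at most
\[
2e\big(e(d+1)/m\big)^{1/d}\le4e^2m^{-1/d}.
\]
Pair these two, remove them and repeat. The average number of split pairs is at most $4e^2\sum_{j=1}^n(2j)^{-1/d}\le4e^2N^{1-1/d}$.\done

\subsection{The Lower Bound for Sequential Designs}\label{app:seqlower}

We use a drift argument of a kind that is standard in online vector balancing \citep[see][]{BJSS}.

\begin{lemma}\label{lem:drift}
Let $f$ map $[0,1]^d$ into a Hilbert space. Suppose that, for uniform $x$, $\E\|f(x)\|^2\ge\alpha$ and $\E|\langle a,f(x)\rangle|^2\le\lambda\|a\|^2$ for all $a$, where $\alpha\ge4\lambda>0$. Then every sequential design has
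\[
\E\Big\|\sum_{i=1}^NW_if(x_i)\Big\|^2\ge\min\Big\{\frac{N\alpha}2,\frac{\alpha^2}{16\lambda}\Big\}.
\]
\end{lemma}

\noindent\emph{Proof.} Let $S_t:=\sum_{i\le t}W_if(x_i)$ and $a_t:=\E\|S_t\|^2$. Since $x_{t+1}$ is independent of $S_t$,
\[
a_{t+1}\ge a_t-2\E|\langle S_t,f(x_{t+1})\rangle|+\alpha\ge a_t-2\sqrt{\lambda a_t}+\alpha .
\]
Put $a^*:=\alpha^2/(16\lambda)\ge\lambda$. If $a_t\le a^*$, the right side is at least $a_t+\alpha/2$. It is increasing in $a_t$ on $[\lambda,\infty)$, so it is at least $a^*$ if $a_t\ge a^*$. Induction on $t$ finishes the proof.\done

\medskip\noindent\emph{The case $s=1$.} Use the first $k=\min\{d,N\}$ covariates. Let $F_j(t):=\sum_iW_i1\{x_{ij}>t\}$ and $G_{j,r}:=\sum_iW_i\sqrt2\cos(\pi rx_{ij})$. By (A1), the coefficient of $F_j$ on $\sqrt2\sin(\pi rt)$ is $-G_{j,r}/(\pi r)$. Parseval's identity gives
\[
k\bar R_1(W)\ge\sum_{j\le k}\E\int_0^1F_j^2=\sum_{j\le k}\sum_{r\ge1}\frac{\E G_{j,r}^2}{\pi^2r^2}.
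\]
Let $L$ be a power of two with $4\le L\le8N/k$. The functions $\sqrt2\cos(\pi rx_{ij})$ with $j\le k$ and $L\le r<2L$ are orthonormal, so Lemma~\ref{lem:drift} applies with $\alpha=kL$ and $\lambda=1$. These frequencies contribute at least $(kL)^2/(16\cdot4\pi^2L^2)=k^2/(64\pi^2)$. There are at least $\log_2(2N/k)\ge\log(eN/k)$ such $L$. Hence $\bar R_1(W)\ge\rho_1(N,d)/(64\pi^2)$.

\medskip\noindent\emph{The case $s\ge2$.} Put $J:=\binom ds$ and $q:=2\pi\max\{1,(4N/J)^{1/s}\}$. Work in the complex $L^2$ space of the uniform distribution on $[-q,q]$. For $u\in[0,1]$, let $\psi_0(u)$ be the function $\xi\mapsto e^{\im\xi u}$. Plancherel's identity gives
\[
\int_0^1|\langle a,\psi_0(u)\rangle|^2du\le(\pi/q)\|a\|^2 .
\]
Let $\psi(u)$ be the projection of $\psi_0(u)$ onto the orthogonal complement of the vector $\int_0^1\psi_0(u)\,du$. Then $\psi$ has mean zero, satisfies the same inequality, and has $\int_0^1\|\psi\|^2\ge1-\pi/q\ge1/2$. Define
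\[
f(x_i):=J^{-1/2}\bigoplus_{|T|=s}\ \bigotimes_{j\in T}\psi(x_{ij}),
\]
where $T$ ranges over sets of covariates. The components for different $T$ are uncorrelated, because the covariates are independent and $\psi$ has mean zero. The second moment operator of $f$ therefore has norm at most $(\pi/q)^s/J\le2^{-s}/(4N)$. Lemma~\ref{lem:drift} with $\alpha=2^{-s}$ and $\lambda=\alpha/(4N)$ gives $\E\|\sum_iW_if(x_i)\|^2\ge2^{-s}N/4$.

Replacing $\psi$ by $\psi_0$ undoes an orthogonal projection, so it cannot decrease this squared norm. After the replacement, the squared norm is the average over $T$ of $\E_\xi|\hat W(\xi)|^2$, computed from the covariates in $T$. Lemma~\ref{lem:fourier} now gives $\bar R_s(W)\ge c_sN/q$. Since $J\ge(d/s)^s$, this is at least $c_s\rho_s(N,d)$.\done

\subsection{The Upper Bound for Sequential Designs}\label{app:sequpper}

If $\rho_s=N$, use BCRD. Otherwise, it suffices to construct sequential signs $W'$ with $\E W'(H)^2\le C_s\rho_s$ for every fixed threshold set $H$ in at most $s$ covariates, including the set of all subjects. To see this, follow $W'$ until one arm holds $n$ subjects and send all later subjects to the other arm. This changes $|\one^\top W'|/2$ assignments, so it changes each $W'(H)$ by at most $|\one^\top W'|$, and it ensures (A1). Multiplying all assignments by a fair sign drawn at the start ensures (A2).

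\medskip\noindent\emph{The case $s\ge2$.} Let $L:=\lceil\log_2(N^{1/s}/d)\rceil$ and $\omega_\ell^2:=2^{(\ell-L)/2}/(8J)$ for $0\le\ell\le L$, where $J=\binom ds$. Give subject $i$ a vector $f_i$ as follows. It has the entry $1/\sqrt2$ in a coordinate used by no other subject. For each set $T$ of $s$ covariates and each dyadic cube $Q\subseteq[0,1]^T$ of side $2^{-\ell}$, it has the entry $\omega_\ell1\{x_{i,T}\in Q\}$. Then $\|f_i\|\le1$. Choose $W'$ by (F3).

A hyperplane meets at most $C_s2^{\ell(s-1)}$ dyadic cubes of side $2^{-\ell}$. So a half-space in $[0,1]^T$ is a disjoint union of at most $C_s2^{\ell(s-1)}$ such cubes for each $\ell\le L$ and a remainder of volume at most $C_s2^{-L}$. Let $a$ have the entry $1/\omega_\ell$ for each of these cubes and $\sqrt2$ for each subject in the remainder. Then $W'(H)=\langle a,\sum_iW_i'f_i\rangle$. Applying (F3) given $X$,
\[
\E W'(H)^2\le C\,\E\|a\|^2\le C_s\big(d^s2^{L(s-1)}+N2^{-L}\big)\le C_s\,dN^{1-1/s}.
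\]

\medskip\noindent\emph{The case $s=1$.} Here that construction would lose a logarithm. We instead push Haar coefficients toward zero, as \citet{Dwivedi} do, but with a strength that depends on the time remaining. The covariates are combined through a Riesz product, a device of \citet{SZ}.

For a dyadic interval $I\subseteq[0,1)$, let $h_I$ be $-1$ on its left half, $+1$ on its right half and zero elsewhere. Put
\[
G_{j,I}(t):=\sum_{i\le t}W_i'h_I(x_{ij}),\qquad D(t):=\sum_{i\le t}W_i'.
\]
When subject $t$ arrives, let $m:=N-t+1$ and define, with $\sgn0=0$,
\[
\theta_I(m):=\frac{1\{m|I|\ge d\}}{7\,(d\,m|I|)^{1/4}},\qquad g_j:=-\sum_I\theta_I(m)\,\sgn\big(G_{j,I}(t-1)\big)\,h_I .
\]
Each $g_j$ has mean zero, and $|g_j|\le d^{-1/2}/(7(1-2^{-1/4}))\le d^{-1/2}$. Draw $W_t'$ with conditional mean
\[
\frac12\,\mathrm{Im}\prod_{j=1}^d\big(1+\im\,g_j(x_{tj})\big)-\frac16\sgn D(t-1).
\]
This is possible because its absolute value is at most $\sqrt e/2+1/6<1$. Integrating out all covariates but the $j$th gives
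\begin{equation}\label{eq:marginal}
\E[W_t'\mid\text{past},\,x_{tj}]=\tfrac12g_j(x_{tj})-\tfrac16\sgn D(t-1).
\end{equation}
In particular, $D$ is a $\pm1$ walk with drift $1/6$ toward zero, so $\E D(N)^2\le C$.

We first show that
\begin{equation}\label{eq:haar}
\E G_{j,I}(N)^2\le C\min\{d,\ N|I|\}.
\end{equation}
Write $G=G_{j,I}$ and $p=|I|$. Given the past, the increment of $G$ at time $t$ lies in $\{0,\pm1\}$ and is nonzero with probability $p$. By Equation~\ref{eq:marginal}, its mean is $-\frac p2\theta_I(m)\sgn G(t-1)$. So each step adds at most $p$ to $\E G^2$. This proves Equation~\ref{eq:haar} if $N\le m_0:=d/p$. Otherwise put $T:=N-m_0+1$. The steps after $T$ add at most $d$, so it remains to show that $\E G(T)^2\le Cd$.

When $G(t-1)\ne0$, let $\zeta_t$ be the increment of $|G|$ at time $t$. It is nonzero with probability $p$ and has mean $-\frac p2\theta_I(N-t+1)$. When $G(t-1)=0$, let $\zeta_t$ be an auxiliary variable with that same law. The conditional law of $\zeta_t$ does not depend on the past, so the $\zeta_t$ are independent. Considering the last zero of $G$ gives
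\[
|G(T)|\le1+\max_{0\le r\le T}S_r,\qquad S_r:=\zeta_T+\dots+\zeta_{T-r+1}.
\]
For an integer $a\ge0$, let $Z_a$ be the maximum of $|S_r-\E S_r|$ over $r\le\min\{T,2^{a+1}m_0\}$. The summands are bounded and have total variance at most $2^{a+1}d$. The inequalities of Doob and Rosenthal therefore give $\E Z_a^8\le C(2^ad)^4$. For $2^am_0\le r\le T$,
\[
-\E S_r\ge2^am_0\cdot\tfrac p2\,\theta_I(2^{a+1}m_0)=c\,2^{3a/4}\sqrt d=:\mu_a .
\]
Hence
\[
\E\big(\max_rS_r\big)^2\le\E Z_0^2+\sum_{a\ge0}\E(Z_a-\mu_a)_+^2\le Cd+\sum_{a\ge0}\frac{\E Z_a^8}{\mu_a^6}\le Cd\sum_{a\ge0}2^{-a/2},
\]
which proves Equation~\ref{eq:haar}.

Next we show that nested coefficients are orthogonal. Fix $j$ and a dyadic interval $I'$. In covariate $j$ of every subject, exchange the two halves of $I'$ by translation. This preserves the law of $X$. It negates $h_{I'}$, permutes the Haar functions of each smaller length inside $I'$, and fixes all the others. Now $\theta_I$ depends on $I$ only through $|I|$, and $\sgn$ is odd. By induction on $t$, the values $g_j(x_{tj})$ are unchanged, and the same external randomness gives the same assignments. Thus $G_{j,I'}(N)$ changes sign, while $D(N)$ and all $G_{j,I}(N)$ with $I\supsetneq I'$ are unchanged. It follows that $G_{j,I'}(N)$ is orthogonal to each of them.

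Finally, fix $u\in[0,1)$, and let $I_\ell$ be the dyadic interval of length $2^{-\ell}$ that contains $u$. For almost every $x$, the Haar expansion
\[
1\{x>u\}=(1-u)+\sum_{\ell\ge0}a_\ell h_{I_\ell}(x),\qquad|a_\ell|\le\tfrac12,
\]
holds with finitely many nonzero terms. For $H=\{i:x_{ij}>u\}$, Fatou's lemma, orthogonality and Equations~\ref{eq:haar} and \ref{eq:dyadic} give
\[
\E W'(H)^2\le\E D(N)^2+C\sum_{\ell\ge0}\min\{d,N2^{-\ell}\}\le C\rho_1(N,d).
\]
The same bound holds for the complement of $H$, whose imbalance is $D(N)-W'(H)$. This completes the proof of Theorem~\ref{thm:seq}.\done

\end{document}
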